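# A short proof of the spectral description of SU(N) equivariant flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the conjugation equivariant diffeomorphisms of SU(N) and U(N) are exactly the extensions of permutation equivariant diffeomorphisms of the eigenvalues. The extension is defined without choosing a diagonalization, and one identity for the Levi-Civita tensor expresses it as a rapidly convergent series in powers of the matrix. Repeated eigenvalues need no separate treatment, either for existence or for smoothness.

## I. Introduction

Flow-based samplers for lattice gauge theory can be built from invertible maps of the gauge group that commute with conjugation. Boyda et al. [1] call such maps *kernels*. Their main theorem identifies the kernels on SU(N) and U(N) with the invertible, permutation equivariant transformations of the eigenvalues. The resulting *spectral flows* have since been applied in higher spacetime dimensions [2].

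The difficulty in this theorem lies at matrices with repeated eigenvalues. There the diagonalization has extra freedom, so one must check that the flow is well defined. The eigenvectors also fail to vary continuously, so it is not evident that the flow is smooth. Appendix A of Ref. [1] settles the first point and obtains an equivariant bijection. Smoothness of that bijection is used in Appendix D of the same work, but is not proved there.

Here, we prove the theorem together with smoothness, using only the first component of the eigenvalue map. That component specifies the scalar by which the output acts on each eigenspace of the input, which gives existence directly. Its Fourier series, evaluated on $N$ copies of the matrix and contracted with Levi-Civita tensors, gives smoothness.

Sec. II states the theorem and compares the argument with earlier ones. Sec. III presents the series for SU(2), SU(3), and general $N$, and Sec. IV discusses its scope. The complete proof is Appendix A, which needs only the definitions in Sec. II A.

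## II. Equivariant maps on a group and its torus

### A. The correspondence

Let $G$ be a compact connected Lie group with maximal torus $T$. We use two textbook facts [3]: $T$ is its own centralizer, and every element of $G$ is conjugate to an element of $T$.

A map $F:G\to G$ is *equivariant* if $F(XUX^{-1})=XF(U)X^{-1}$ for all $X,U\in G$. A map $f:T\to T$ is *Weyl equivariant* if it satisfies the same relation for $U\in T$ and $X$ in the normalizer of $T$. Smooth means $C^\infty$.

For SU(N) and U(N), we take $T$ to be the diagonal subgroup and identify a diagonal matrix with its list of entries $z=(z_1,\dots,z_N)$. The normalizer acts through all permutations $z\mapsto z_\sigma:=(z_{\sigma(1)},\dots,z_{\sigma(N)})$. Weyl equivariance of $f=(f_1,\dots,f_N)$ thus reads $f(z_\sigma)=f(z)_\sigma$, whose first component is

$$
f_1(z_\sigma)=f_{\sigma(1)}(z),\qquad z\in T,\quad \sigma\in S_N. \tag{1}
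$$

**Theorem.**

1. *For any compact connected $G$, an equivariant map $F:G\to G$ restricts to a Weyl equivariant map $f:T\to T$, and $f$ determines $F$. If $F$ is a bijection, a homeomorphism, or a diffeomorphism, then so is $f$.*
2. *For $G=\mathrm{SU}(N)$ or $\mathrm U(N)$, every Weyl equivariant map $f:T\to T$ extends to an equivariant map $F:G\to G$. If $f$ is a bijection, a homeomorphism, or a diffeomorphism, then so is $F$.*

In particular, $Xf(D)X^{-1}$ equals $F(U)$ for every diagonalization $U=XDX^{-1}$. This independence of the diagonalization is Proposition 2 of Ref. [1].

### B. Arguments at degenerate spectra

The proof in Ref. [1] first shows that $f$ preserves coincidences among eigenvalues. It then uses a block decomposition to show that a matrix commuting with $D$ commutes with $f(D)$, and finally compares two diagonalizations. The analogous correspondence for real symmetric matrices is standard in elasticity and optimization [4,5]. We avoid these three steps by using the fact that $f_1$ determines $f$ and is symmetric in its last $N-1$ arguments. This fact is familiar from permutation equivariant networks [6].

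Smoothness results of this kind are also known. Ball [7] and Grabovsky, Hijab, and Rivin [8] treat invariant functions of symmetric matrices. Korányi and Szőke [9] prove the analogous theorem for equivariant maps in the linear setting, and Michor [10] proves one for differential forms. The direct approach of Ref. [8] uses induction on the matrix size, local block diagonalization, and cancellation of eigenvalue differences in denominators. An invariant-theoretic approach instead expresses $f$ through basic equivariant maps with smooth invariant coefficients, and then needs a composite function theorem such as Glaeser's [11]. The only analytic input to our smoothness proof is the decay of Fourier coefficients.

The closest antecedent of our formula is the work of Veysseire [12]. It evaluates functions of several variables on tensor products of matrices, and uses antisymmetrization to extract scalar sums over eigenvalues with distinct indices. Estimating functions of unitary operators term by term in a Fourier series is classical [13], and the contraction in Eq. (4) is a polarized form of the cofactor formula. Our contribution is to combine these tools in the identity (3), which recovers the whole matrix-valued map.

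## III. Spectral flows without diagonalization

For smooth $f$, the extension $F$ can be written in terms of powers of $U$. We illustrate this for SU(2) and SU(3) before giving the general form.

### A. The series for SU(2)

The torus has the single coordinate $z_2=z_1^{-1}$. Writing $f_1(z)=\sum_m c_m z_2^m$, we have

$$
F(U)=\sum_{m\in\mathbb Z}c_m U^{-m},
$$

since both sides are equivariant and agree on $T$ by Eq. (1).

### B. The series for SU(3)

Write $f_1(z)=\sum_{p,q}c_{pq}z_2^pz_3^q$ and $t_p=\operatorname{tr}U^p$. Then

$$
F(U)=\frac12\sum_{p,q\in\mathbb Z}c_{pq}\Big[(t_pt_q-t_{p+q})I-t_pU^q-t_qU^p+2U^{p+q}\Big].
$$

For diagonal $U$, the first diagonal entry of the bracket is $z_2^pz_3^q+z_3^pz_2^q$, so the corresponding entry of the right-hand side is $f_1(z)$. The other entries follow from Eq. (1).

### C. The series for SU(N) and U(N)

In general, we replace each monomial $z_1^{m_1}\cdots z_N^{m_N}$ in the Fourier series of $f_1$ by a tensor product:

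$$
\Phi(U):=\sum_m c_m\,U^{m_1}\otimes\cdots\otimes U^{m_N}. \tag{2}
$$

On the Levi-Civita tensor $\varepsilon\in(\mathbb C^N)^{\otimes N}$, this operator acts as $F(U)$ in the first slot:

$$
\Phi(U)\,\varepsilon=\big(F(U)\otimes I\otimes\cdots\otimes I\big)\,\varepsilon. \tag{3}
$$

The reason is that, in an eigenbasis of $U$, each term of $\varepsilon$ contains every basis vector exactly once. Whichever eigenvalue occupies the first slot, the other slots supply the rest of the spectrum. Contracting with a second $\varepsilon$, with repeated indices summed, gives

$$
F(U)_{ab}=\frac{1}{(N-1)!}\,\varepsilon_{b\,i_2\dots i_N}\,\big[\Phi(U)\varepsilon\big]_{a\,i_2\dots i_N}. \tag{4}
$$

## IV. Outlook

The theorem reduces the design of smooth kernels entirely to the torus. The map $f$ must be smooth on all of $T$, including the walls where eigenvalues coincide. Flows assembled from splines generally have less regularity, and are covered by the statements about bijections and homeomorphisms. At finite orders of differentiability our Fourier estimate loses derivatives, so it does not give sharp $C^k$ results like those of Ref. [8].

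Some restriction on the group in part 2 is necessary. On the torus of SO(3), the diffeomorphism $\theta\mapsto\theta+\pi$ commutes with the Weyl reflection $\theta\mapsto-\theta$. It sends the identity to a noncentral element, so it has no equivariant extension.

## Appendix A: Proof that equivariant maps of the group correspond to Weyl equivariant maps of the torus

We first treat restriction. The centralizer argument is that of Ref. [1]. Applying it also to the inverse map removes the topological step used there.

**Proposition 1.** *Part 1 of the theorem holds.*

*Proof.* The torus $T$ is the set of points fixed under conjugation by all of $T$, so an equivariant $F$ maps it into itself. Weyl equivariance of $f=F|_T$ is a special case of equivariance of $F$. The relation $F(XDX^{-1})=Xf(D)X^{-1}$, for $X\in G$ and $D\in T$, determines $F$. If $F$ is bijective, then $F^{-1}$ is also equivariant, and it restricts to an inverse of $f$. Restriction to the embedded submanifold $T$ preserves continuity and smoothness. ∎

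From now on, $G$ is SU(N) or U(N), and $f:T\to T$ is Weyl equivariant.

**Proposition 2.** *The map $f$ has an equivariant extension $F:G\to G$.*

*Proof.* Let $F(U)$ act on each eigenspace $\ker(U-\lambda I)$ as the scalar $f_1(\lambda,\mu_2,\dots,\mu_N)$, where $\mu_2,\dots,\mu_N$ are the eigenvalues of $U$ left after removing one copy of $\lambda$. Their order is irrelevant, by Eq. (1) with $\sigma(1)=1$. Conjugating $U$ by $X$ keeps the eigenvalues and moves the eigenspaces by $X$, so $F$ is equivariant. For $U=\operatorname{diag}(z)$, Eq. (1) gives $F(U)e_i=f_i(z)e_i$ on the standard basis. Hence $F$ extends $f$, and its values are conjugates of elements of $T$, so they lie in $G$. ∎

**Proposition 3.** *If $f$ is smooth, then $F$ is smooth.*

*Proof.* Expand $f_1(z)=\sum_m c_m z_1^{m_1}\cdots z_N^{m_N}$ in a Fourier series on $T$. For U(N) the sum is over $m\in\mathbb Z^N$. For SU(N) we use $z_2,\dots,z_N$ as coordinates and set $m_1=0$. Put $|m|=\sum_k|m_k|$. Since $f_1$ is smooth,

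$$
\sum_m |c_m|\,(1+|m|)^r<\infty\qquad\text{for every }r\ge0. \tag{A1}
$$

Define $\Phi(U)=\sum_m c_m\,U^{m_1}\otimes\cdots\otimes U^{m_N}$. The $m$th tensor product is a product of $|m|$ factors, each equal to $U$ or $U^{-1}$ acting in one slot. Differentiation along a left-invariant vector field $Y$ with operator norm $\|Y\|\le1$ sends $U$ to $UY$ and $U^{-1}$ to $-YU^{-1}$. By the product rule, $r$ such derivatives produce $|m|^r$ terms, each of norm at most one. By (A1), the series converges uniformly with all its derivatives, so $\Phi$ is smooth on $G$.

Now fix $U$ and a basis of eigenvectors, $Uv_i=z_iv_i$, so that $F(U)v_i=f_i(z)v_i$. For $\sigma\in S_N$, put $v_\sigma=v_{\sigma(1)}\otimes\cdots\otimes v_{\sigma(N)}$. By Eq. (1),

$$
\Phi(U)\,v_\sigma=f_1(z_\sigma)\,v_\sigma=f_{\sigma(1)}(z)\,v_\sigma=\big(F(U)\otimes I\otimes\cdots\otimes I\big)v_\sigma .
$$

The Levi-Civita tensor is a linear combination of the $v_\sigma$, because $\sum_\sigma\operatorname{sgn}(\sigma)\,v_\sigma=\det(v_1,\dots,v_N)\,\varepsilon$. The two operators therefore agree on $\varepsilon$. In components,

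$$
\big[\Phi(U)\varepsilon\big]_{a\,i_2\dots i_N}=\sum_b F(U)_{ab}\,\varepsilon_{b\,i_2\dots i_N}. \tag{A2}
$$

Given $a$ and $b$, take $i_2,\dots,i_N$ to be the indices other than $b$. The right-hand side is then $\pm F(U)_{ab}$, with a sign independent of $U$, and the left-hand side is smooth in $U$. ∎

*Proof of part 2 of the theorem.* The extension $F$ exists by Proposition 2, and is smooth when $f$ is by Proposition 3. It is continuous when $f$ is, because $F(XDX^{-1})=Xf(D)X^{-1}$ and $(X,D)\mapsto XDX^{-1}$ is a quotient map, being a continuous surjection of compact Hausdorff spaces.

If $f$ is bijective, then $f^{-1}$ is Weyl equivariant and has an extension $H$. The maps $F\circ H$ and $H\circ F$ are equivariant and restrict to the identity on $T$, so both are the identity by Proposition 1. Applying the previous paragraph to both $f$ and $f^{-1}$ gives the statements for homeomorphisms and diffeomorphisms. ∎
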